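# Minimum Number of Residue Channels for Linear Attack Detectors in Encrypted State Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many scalar residue signals an encrypted observer must disclose to detect attacks on a fixed but unknown set of $k$ out of $p$ sensors, where $2\le k\le p-2$. We consider linear time-invariant residues computed modulo $q$ and compared with a threshold. The plant is exactly known and $k$-redundant observable, its trajectories are bounded, and one quantization level of sensor noise must be tolerated. We prove that, for detection without delay, the minimum equals the least redundancy of a linear code of length $p$ and distance at least $k+1$, maximized over prime fields. It does not depend on the plant. With a delay of $d$ steps, the minimum is $\Theta(k+k\log(p/k)/(d+1))$, and it is exactly $k+1$ for large $d$. The existing design uses $n\binom pk$ residues for a plant of order $n$.

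## 1. Introduction

Encrypted control lets an untrusted server run a controller or an observer on homomorphically encrypted signals (Kogiso and Fujita, 2015). Such a server cannot see whether its data have been corrupted. To restore this ability, Jang et al. (2024) modified a Learning With Errors (LWE) based cryptosystem so that one scalar residue is disclosed without decryption. Jang, Lee and Kim (2025) applied the idea to sparse sensor attacks, running a separate encrypted observer for each scalar component, or *channel*, of the residue.

Their residue has $n\binom pk$ channels, because it compares the state estimates of all subsets of $p-k$ sensors. Much shorter residues are available over the reals (Lee et al., 2019). However, as Jang, Lee and Kim point out, the reasoning behind those residues breaks down when an attack makes the signals overflow the modulus. This leads us to ask how many channels the modular arithmetic actually requires.

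In this paper, we answer the question for linear time-invariant residues with a threshold test, under the assumptions of Section 2. Over the reals, $k+1$ channels detect attacks immediately. Modulo $q$, an attacker can inject about $q/\ell$ times a sparse vector that the residue annihilates modulo a prime $\ell$. This works however large $q$ is, even if $q$ is prime. An immediate detector must therefore contain the parity-check matrix of a code over every prime field.

We then show that this is the only obstruction to immediate detection, which gives the exact minimum. Allowing a delay lowers the minimum to $k+1$, and we determine the trade-off up to absolute constants. The optimal designs need a modulus whose bit length is polynomial in the dimensions, the delay, and the logarithms of the accuracy, signal bound and conditioning parameters. For the example of Jang, Lee and Kim (2025), three channels are necessary and sufficient, whereas their design has sixty.

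Several ingredients come from earlier work. Parity relations are due to Chow and Willsky (1984), and inverses with delay to Massey and Sain (1968). Roth (2020) studied the detection of sparse outliers amid small noise over the reals. Guo and Xia (2026) found the least number of modulo samplers that recover a bounded vector through a real precoder, whereas our coefficients are integers and our attacks are unrestricted in size. Chapman et al. (2024) constructed integer matrices that give asymptotically good codes modulo all primes. Here the matrix must have optimal redundancy and also approximate the parity relations of a given plant. We obtain it by random rounding, using the sieve idea of Ekedahl (1991) and a count of ideals of the kind found in Segal (1997).

*Notation:* We write $[p]:=\{1,\dots,p\}$ and $\mathbb Z_q:=\mathbb Z\cap[-q/2,q/2)$. The operation $\bmod q$ takes values in $\mathbb Z_q$, so it never increases a magnitude. Rounding is $\lceil\cdot\rfloor$, the infinity-norm is $\|\cdot\|$, logarithms have base two, and $\ell$ is always a prime. Signals vanish for $t<0$, and $D$ is the unit delay. A matrix $X=\sum_jX_jD^j$ acts by $(Xb)(t)=\sum_jX_jb(t-j)$, and $\|X\|:=\sum_j\|X_j\|$.

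## 2. Preliminaries and Problem Setting

### 2.1 Linear Codes over Prime Fields

Fix $2\le k\le p-2$. Let $\rho_\ell$ be the least number of rows of a matrix over $\mathbb F_\ell$ with $p$ columns, any $k$ of which are independent. This is the least redundancy of a linear code of length $p$ and distance at least $k+1$. Define
$$\rho:=\max_\ell\rho_\ell\le p .$$
We use two consequences of classical bounds (MacWilliams and Sloane, 1977):
$$\rho_2\ge \frac k3\log\frac{2p}{k},\qquad \rho_2-k\ge\frac13\min\{k,p-k\}>0. \tag{1}$$
The first holds because the sums of $\lfloor k/2\rfloor$ columns are distinct. For the second, a code of dimension at most one has redundancy at least $p-1$. A binary code of dimension $j\ge2$ satisfies $p\ge(k+1)+\lceil (k+1)/2\rceil+(j-2)$ by the Griesmer bound, so its redundancy is at least $k+\lfloor k/2\rfloor$.

### 2.2 Problem Setting

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad v(t):=[u(t);Cx(t)],$$
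with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $Cx(t)\in\mathbb R^p$. Given $M\ge1$, we consider all trajectories with $\|x(t)\|,\|v(t)\|\le M$ for every $t$. The message processed by the server is
$$\bar v(t)=\lceil v(t)/s\rfloor+[0;\,e(t)+a(t)]\ \bmod q,$$
where $s>0$ is the quantization step, $e(t)\in\{-1,0,1\}^p$ is noise, and $a(t)\in\mathbb Z_q^p$ is the attack. All channels process the same message. The following two assumptions are those of Jang, Lee and Kim (2025).

**Assumption 1.** There is an unknown set $S\subset[p]$ with $|S|=k$ that contains the support of $a(t)$ for all $t$.

**Assumption 2.** The pair $(A,C)$ stays observable when any $k$ rows of $C$ are deleted.

A *detector* with $n_r$ channels is a linear time-invariant system over $\mathbb Z_q$, initially at rest, with output
$$\bar r(t)=(H\bar v)(t)\bmod q,\qquad H=\sum_{j\ge0}H_jD^j,\quad H_j\in\mathbb Z_q^{n_r\times(m+p)} .$$
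It raises an alarm at time $t$ if $\|\bar r(t)\|>\theta(t)$. The threshold $\theta(t)$ equals a constant $\theta$ from some start-up time $t_0$ onward. We write $H_S$ for the columns of $H$ that multiply the sensors in $S$.

Fix an accuracy $0<\epsilon\le1$. To exclude degenerate scalings, we require
$$s\le\epsilon,\qquad sq>6\epsilon,\qquad \theta<q/4. \tag{2}$$
The detector *has delay $d$* if the following hold for all trajectories, noises and attacks described above.

- **(P1)** If $a\equiv0$, no alarm is raised.
- **(P2)** If $t\ge t_0$ and no alarm is raised at times $0,\dots,t+d$, then $\|s\,a(t)\|\le\epsilon$.

Our objective is to find $n^*(d)$, the least number of channels of a detector with delay $d$. The minimum is over $H$, $q$, $s$, $t_0$ and the thresholds.

The detectors we construct have polynomial $H$ and work for every sufficiently large $q$. A shift register realizes them with an integer state matrix. Hence, for prime $q$, the scheme in Section 4 of Jang, Lee and Kim (2025) discloses $\bar r$, with the one-step latency that their observer also has. It therefore suffices to study messages.

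## 3. Undetectable Attacks over $\mathbb Z_q$

We first show that tolerance of noise forces the coefficients of a detector to be small.

**Lemma 1.** *Under (2) and (P1), in each row of $H$, the magnitudes of all coefficients in the sensor columns sum to at most $\lfloor\theta\rfloor$. In particular, these columns are polynomials.*

*Proof.* Take the zero trajectory, a row, and any $t\ge t_0$. Starting from $e\equiv0$, set the entries of $e(0),\dots,e(t)$ one at a time to the signs of the coefficients that multiply them at time $t$. Before reduction, each step increases that row of the residue by at most $q/2$. By (P1), its value never lies in $(\theta,q-\theta)$. Since $\theta+q/2<q-\theta$, it stays in $[0,\theta]$. ∎

Consequently, the attacker can use real-valued signals without being exposed by rounding.

**Lemma 2.** *Assume (2) and (P1), and take the zero trajectory with $e\equiv0$. For a signal $b(t)\in\mathbb R^k$, apply the attack $a_S=\lceil qD^{t_0}b\rfloor\bmod q$.*

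1. *No alarm occurs before $t_0$. None occurs at $t_0+t$ if $(H_Sb)(t)$ is at distance less than $1/q$ from $\mathbb Z^{n_r}$.*
2. *If an entry of $b(t)$ is at distance at least $1/3$ from $\mathbb Z$, then $\|a(t_0+t)\|\ge q/3-1/2>\epsilon/s$.*

*Proof.* The residue is zero before $t_0$. By Lemma 1, rounding contributes at most $\lfloor\theta\rfloor/2$ to it. Under the distance condition, $\bar r(t_0+t)$ is thus congruent to an integer vector of norm less than $1+\lfloor\theta\rfloor/2$, hence of norm at most $\lfloor\theta\rfloor$. The second claim follows from the definition of $a_S$ and (2). ∎

The following theorem gives two attacks that defeat any detector with too few channels.

**Theorem 1.** *Consider a detector satisfying (2) and (P1).*

1. *If $(d+1)n_r<\rho$, some attack on $k$ sensors has $\|a(t_0)\|\ge q/3-1/2$ and raises no alarm up to time $t_0+d$.*
2. *If $n_r\le k$, some attack on $k$ sensors reaches this size at a time $t\ge t_0$ and never raises an alarm.*

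*Proof.* (1) For some $\ell$, the matrix $[H_0;\dots;H_d]$ has fewer than $\rho_\ell$ rows. Hence there are $S$ and $c\in\mathbb Z^k$, nonzero modulo $\ell$, with $(H_j)_Sc\equiv0\pmod\ell$ for all $j\le d$. After scaling $c$ modulo $\ell$, one entry equals $\lfloor\ell/2\rfloor$. Apply Lemma 2 with $b(0)=c/\ell$ and $b(t)=0$ for $t>0$.

(2) Append zero rows so that $n_r=k$. Since $\rho_2>k$, there is an $S$ for which $H_S(1)$ is singular modulo two. Put $f:=\det H_S\in\mathbb Z[D]$, so that $f(1)$ is even. If $f\ne0$, write $f=D^jg$ with $g(0)\neq0$. In each case below we find a signal $b$ that meets the first condition of Lemma 2 at all times and the second at some time.

If $f=0$, take a nonzero real polynomial vector $b$ with $H_Sb=0$, scaled so that one coefficient is $1/2$.

If $|g(0)|\ge2$, expand $H_S^{-1}$ as a Laurent series over $\mathbb Q$. Its determinant has lowest coefficient $1/g(0)$, so some column has a non-integer coefficient. Multiplying this column by a power of $D$ gives a signal $b$ with $H_Sb$ integer-valued. A suitable integer multiple of $b$ has an entry at distance at least $1/3$ from $\mathbb Z$.

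If $|g(0)|=1$, then $g$ is nonconstant because $g(1)$ is even. The product of its roots has modulus at most one, so $H_S(\lambda)w=0$ for some $0<|\lambda|\le1$ and nonzero $w\in\mathbb C^k$. For $t\ge0$, let $\zeta(t)=\lambda^{-t}w$ if $|\lambda|<1$, and $\zeta(t)=t\lambda^{-t}w$ if $|\lambda|=1$. Then $\zeta$ is unbounded and $H_S\zeta$ is bounded. The same holds for its real or its imaginary part. Dividing that part by twice a sufficiently large entry gives $b$ with an entry $1/2$ and with $\sup_t\|(H_Sb)(t)\|<1/q$. ∎

**Remark 1.** If $n_r<\rho$, applying the first argument to the sum of the sensor coefficient matrices gives a large constant attack that raises only finitely many alarms. A detector with fewer than $\rho$ channels must therefore remember past alarms, as (P2) allows.

## 4. Attack Detection with Few Channels

We design a residue over $\mathbb R$ and then round it so that each $H_S$ has an inverse over the integers. The integer inverse excludes overflow, after which the real inverse bounds the attack.

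### 4.1 Parity Relations over $\mathbb R$

**Lemma 3.** *Under Assumption 2, for every $r>k$ there is $P\in\mathbb R[D]^{r\times(m+p)}$ of degree less than $n$ such that:*

1. *$(Pv)(t)=0$ for $t\ge n-1$ along every trajectory;*
2. *for every $S$ of size $k$, there is $K_S\in\mathbb R[D]^{k\times r}$ with $K_SP_S=I$.*

*Proof.* Let $\mathcal R$ be the complexification of the space of real rows of degree less than $n$ that have the first property. Fix $S$. By Assumption 2, $x(t)$ is a linear function of the last $n$ samples of $u$ and of the sensors outside $S$. Subtracting the resulting predictions from the outputs in $S$ gives $k$ rows of $\mathcal R$ whose columns in $S$ form the identity.

Hence, for each $\lambda\in\mathbb C$ and nonzero $w\in\mathbb C^k$, the equation $P_S(\lambda)w=0$ defines a subspace of codimension $r$ in $\mathcal R^r$. The pairs $(\lambda,w)$, with $w$ taken up to scaling, form a variety of dimension $k<r$. So the matrices $P$ that satisfy such an equation lie in a proper subvariety of $\mathcal R^r$.

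Some real $P$ avoids these subvarieties for all $S$. The maximal minors of each $P_S$ then have no common root, and Bézout's identity gives $K_S$. ∎

In real arithmetic, applying $K_S$ to this residue returns the attack without delay once the transient has passed. The first part of Theorem 1 is thus an effect of the modulus alone.

### 4.2 Rounding to Matrices with Integer Inverses

Let $\mathcal O$ be either $\mathbb Z$ or the ring $\mathcal O_\ell$ of $\ell$-adic integers. We call $X\in\mathcal O[D]^{r\times\kappa}$ *$d$-invertible over $\mathcal O$* if
$$WX\equiv D^dI\pmod{D^{d+1}}\quad\text{for some }W\in\mathcal O[D]^{\kappa\times r}. \tag{3}$$
This is a linear system in $W_0,\dots,W_d$. By the Smith normal form, an integer matrix is $d$-invertible over $\mathbb Z$ if and only if it is so over every $\mathcal O_\ell$. It is $d$-invertible over $\mathcal O_\ell$ whenever $X_0$ has rank $\kappa$ modulo $\ell$.

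Throughout this subsection, $r>\kappa\ge1$. The first lemma handles all large primes together.

**Lemma 4.** *Let $L\ge2$ be an integer. Let $X_0\in\mathbb Z^{r\times\kappa}$ have independent entries, each uniform on a $J$-term arithmetic progression in $[-U,U]$, $U\ge1$, whose difference has no prime factor above $L$. The probability that $X_0$ has rank less than $\kappa$ modulo some $\ell>L$ is at most*
$$2\kappa(2/L)^{r-\kappa}+\kappa^2\log(2\kappa U)/J .$$

*Proof.* For $L<\ell\le J$, an entry takes any given value modulo $\ell$ with probability at most $2/\ell$. In a subspace of codimension $j$, some $j$ coordinates are determined by the others. A column therefore lies in the span of the preceding columns with probability at most $(2/\ell)^{r-\kappa+1}$. Summing over the columns and over all integers above $L$ gives the first term.

For primes $\ell>\max\{L,J\}$, keep only $\kappa+1$ rows. Let $f_\kappa$ be the supremum, over the allowed distributions, of the probability of a rank loss at such a prime, with $f_0=0$. A loss implies one of three events.

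- The first $\kappa-1$ rows are dependent modulo such a prime. By transposition, this has probability at most $f_{\kappa-1}$.
- The determinant $\delta$ of the first $\kappa$ rows is zero. By the Schwartz–Zippel lemma, this has probability at most $\kappa/J$.
- We have $\delta\neq0$ and, modulo such a prime dividing $\delta$, the last row lies in the hyperplane spanned by the first $\kappa-1$ rows. Given the first $\kappa$ rows, there are at most $\kappa\log(\kappa U)$ candidate primes, each contributing at most $1/J$.

Thus $f_\kappa\le f_{\kappa-1}+\kappa\log(2\kappa U)/J$, which gives the second term. ∎

When $d>0$, it is not enough to examine small primes modulo $\ell$. For instance, $2+D$ is a pure delay modulo two, yet it maps $(1/2,-1/4,1/8,\dots)$ to an integer signal. The next lemma accounts for all powers of $\ell$.

**Lemma 5.** *Let the entries of $X_0,\dots,X_d$ be independent and Haar distributed on $\mathcal O_\ell$. The probability that $X$ is not $d$-invertible over $\mathcal O_\ell$ is at most*
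$$\frac{2}{\ell-1}\,\ell^{-(r-\kappa)(d+1)} .$$

*Proof.* Put $R:=\mathcal O_\ell[D]/(D^{d+1})$ and $\mathcal T:=(\mathbb Q_\ell/\mathcal O_\ell)[D]/(D^{d+1})$. Pairing $f\in R$ and $b\in\mathcal T$ through the coefficient of $D^d$ in $fb$ identifies $\mathcal T$ with the Pontryagin dual of $R$.

If (3) fails, some row of $D^dI$ is outside the $R$-module generated by the rows of $X$. By duality, there is $b\in\mathcal T^\kappa$ with $Xb=0$ and $D^db\ne0$. Its annihilator $\mathcal I\subset R$ has finite index $\nu$ and does not contain $D^d$.

*Probability for one ideal.* Fix $\mathcal I$. If $b$ has annihilator $\mathcal I$, the finite module generated by its entries has orthogonal complement $\mathcal I$. That module is therefore $\mathcal I^\perp$, which has $\nu$ elements. So there are at most $\nu^\kappa$ such vectors $b$. For each of them, $Xb$ is uniform on $(\mathcal I^\perp)^r$ and vanishes with probability $\nu^{-r}$.

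One solution yields $(1-1/\ell)\nu$ distinct solutions on multiplication by the units of the local ring $R/\mathcal I$. By Markov's inequality, a solution with annihilator $\mathcal I$ exists with probability at most
$$\frac{\ell}{\ell-1}\,\nu^{\kappa-r-1}. \tag{4}$$

*Number of ideals.* Let $\mathcal I_j:=\{f:D^jf\in\mathcal I\}$, and let $\ell^{\alpha_j}\mathcal O_\ell$ be the set of constant terms of its elements. Since $\mathcal I_j\subset\mathcal I_{j+1}$, $\mathcal I_d\ne R$ and $\mathcal I_{d+1}=R$, we have
$$\alpha_0\ge\dots\ge\alpha_d\ge1,\qquad\alpha_{d+1}=0.$$
Multiplication by $D$ embeds $R/\mathcal I_{j+1}$ in $R/\mathcal I_j$ with index $\ell^{\alpha_j}$. Hence $\nu=\ell^{\alpha_0+\dots+\alpha_d}$.

Moreover, $\mathcal I_j=D\mathcal I_{j+1}+R(\ell^{\alpha_j}+Dg)$ for some $g$, which matters only modulo $\mathcal I_{j+1}$. This $g$ satisfies $Dg\equiv-\ell^{\alpha_j}$ modulo $\mathcal I_{j+1}$. On the finite group $R/\mathcal I_{j+1}$, the kernel of $D$ has the size of its cokernel, namely $\ell^{\alpha_{j+1}}$. Given $\mathcal I_{j+1}$ and $\alpha_j$, there are thus at most $\ell^{\alpha_{j+1}}$ choices of $\mathcal I_j$. Each sequence $(\alpha_j)$ consequently belongs to at most $\nu\ell^{-\alpha_0}$ ideals.

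*Summation.* For $1\le j\le d+1$, put $c_j:=\alpha_{j-1}-\alpha_j$ and $\tau_j:=\ell^{-1-j(r-\kappa)}$. Here $c_j\ge0$ and $c_{d+1}\ge1$. The sum of (4) over all ideals is at most
$$\frac{\ell}{\ell-1}\sum_{c}\prod_j\tau_j^{c_j}=\frac{\ell}{\ell-1}\,\tau_{d+1}\prod_j(1-\tau_j)^{-1}.$$
The last product is at most two because $\sum_j\tau_j\le1/2$. ∎

The two lemmas show that a real matrix can be rounded with the required inverses and with a small relative error.

**Proposition 1.** *Let $P$ be a real polynomial matrix with $r$ rows and $\|P\|\le\gamma$, where $\gamma\ge1$, and let $0<\eta\le1$. Consider $F\ge1$ sets $S$ of columns, each of size at most $\kappa<r$. Suppose that either*

- *(a) $(r-\kappa)(d+1)\ge\log(8F)$, or*
- *(b) $d=0$ and, for every $\ell$, some matrix over $\mathbb F_\ell$ of the same size as $P$ has independent columns in each $S$.*

*Then there are $N\ge1$ and an integer polynomial matrix $H$ such that $\|H-NP\|\le\eta N$ and every $H_S$ is $d$-invertible over $\mathbb Z$. Moreover, $\log N$ is bounded by a polynomial in the dimensions and degree of $P$, in $d$, in $\log(\gamma/\eta)$ and, in case (b), in $F^{1/(r-\kappa)}$.*

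*Proof.* The probability bounds below increase with the size of $S$, so we write them for size $\kappa$. Put $L:=\lceil2(8\kappa F)^{1/(r-\kappa)}\rceil$.

In case (a), let $\mu=1$. In case (b), let $\mu$ be the product of the primes up to $L$. Using the Chinese remainder theorem, prescribe $H_0$ modulo $\mu$ to agree with the given matrices at these primes. Prescribe all other classes modulo $\mu$ arbitrarily.

Let $P$ have $c$ columns, and put $h:=1+\max\{d,\deg P\}$ and $N:=hc\mu J/\eta$, with $J$ chosen below. For each $j<h$ and each entry $z$ of $NP_j$, draw the corresponding entry of $H_j$ independently and uniformly from the $J$ members of its class in $[z,z+\mu J)$. Set $H_j=0$ for $j\ge h$. Then $\|H-NP\|\le\eta N$, and all entries have magnitude at most $U:=2\gamma N$.

Require
$$F\kappa^2\log(2\kappa U)/J\le1/16. \tag{5}$$
By Lemma 4, the probability that some $H_S$ fails to be $d$-invertible at some $\ell>L$ is at most $1/4+1/16$. In case (b) there is no failure at $\ell\le L$, so a suitable $H$ exists.

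For case (a), fix $\ell\le L$, a set $S$, and an integer $E\ge1$. Put $X=H_S$, and let $\delta$ be the determinant of the first $\kappa$ rows of $X_0$. Let $\mathcal E$ be the event that $\ell^E\nmid\delta$ and $X$ is $d$-invertible over $\mathcal O_\ell$.

This event depends only on $X$ modulo $\ell^{E(d+1)}$. Indeed, the first $\kappa$ rows and their shifts form a block triangular matrix with determinant $\delta^{d+1}$. If $\ell^E\nmid\delta$, the row module of $X$ therefore contains $\ell^{E(d+1)}R^\kappa$, and so it is determined by its reduction.

Under Haar measure, $\Pr(\ell^E\mid\delta)\le\kappa2^{-E/\kappa}$. To see this, write $\delta$ almost surely as the product of the $\kappa$ pivots of Gaussian elimination. Each pivot is a diagonal entry minus a quantity independent of that entry. It has valuation at least $E/\kappa$ with probability at most $\ell^{-E/\kappa}$.

Modulo $\ell^{E(d+1)}$, each of our entries is within total variation distance $L^{E(d+1)}/J$ of uniform. With $g:=(r-\kappa)(d+1)$, Lemma 5 gives
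$$\Pr(\text{not }\mathcal E)\le\frac{2\ell^{-g}}{\ell-1}+\kappa2^{-E/\kappa}+\frac{r\kappa(d+1)L^{E(d+1)}}{J}. \tag{6}$$
Sum (6) over all $S$ and $\ell\le L$. Since $(2/\ell)^g\le2/\ell$, the first terms contribute at most
$$4F2^{-g}\sum_\ell\frac1{\ell(\ell-1)}\le\frac12 .$$
The other two contribute at most $1/16$ each if
$$E=\lceil\kappa\log(16\kappa FL)\rceil,\qquad J\ge16FLr\kappa(d+1)L^{E(d+1)}. \tag{7}$$
The total failure probability is then at most $15/16$, so a suitable $H$ exists.

Finally, $U$ is linear in $J$, and $\log\mu\le L\log L$ in case (b). Hence (5), and (7) in case (a), can be met with $\log J$ and $\log N$ of the stated size. ∎

### 4.3 Proposed Detector and State Observer

For a matrix $P$ from Lemma 3, let $\gamma\ge1$ bound $\|P\|$ and all $\|K_S\|$. This conditioning parameter does not depend on $\epsilon$ or $M$. The following theorem is the main result.

**Theorem 2.** *In the setting of Section 2, with $2\le k\le p-2$ and under Assumptions 1 and 2,*
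$$n^*(0)=\rho,$$
*and for every $d\ge0$,*
$$\max\Big\{k+1,\Big\lceil\frac{\rho}{d+1}\Big\rceil\Big\}\ \le\ n^*(d)\ \le\ k+\Big\lceil\frac{\log\big(8\binom pk\big)}{d+1}\Big\rceil. \tag{8}$$
*Both upper bounds are attained for every modulus $q>q_0$, where $\log q_0$ is bounded by a polynomial in $n$, $m$, $p$, $d$ and $\log(\gamma M/\epsilon)$.*

*Proof.* The lower bounds follow from Theorem 1.

*Construction.* Let $r$ be the right-hand side of (8), or let $r=\rho$ and $d=0$. In both cases $r>k$. Take $P$ from Lemma 3 and set
$$s:=\frac{\epsilon}{28\gamma^3M}.$$
Apply Proposition 1 with $\eta=s$ to the $F=\binom pk$ sets of $k$ sensor columns. The first choice of $r$ satisfies (a). The second satisfies (b), with $F^{1/(r-k)}\le p^3$ by (1).

We obtain $H$ with $\|H\|\le2\gamma N$, and integer polynomial matrices with
$$W_SH_S=D^dI+D^{d+1}Z_S. \tag{9}$$
Let $\omega\ge1$ bound all $\|W_S\|$ and $\|Z_S\|$. A solvable system of linear Diophantine equations has a solution of bit length polynomial in that of the system (Schrijver, 1986, Chapter 5). We may therefore take $\log\omega$ polynomially bounded. Define
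$$\theta_0:=\frac{5\gamma MN}s,\qquad\theta:=4\gamma MN,\qquad q_0:=\frac{70\,\omega\gamma^3MN^2}{s}.$$
Use the threshold $\theta_0$ for $t<n$ and $\theta$ afterwards. Put $t_0:=n+\max_S\deg K_S$. Condition (2) holds for every $q>q_0$.

*Property (P1).* The attack-free residue before reduction is $\bar r^\circ=H(v/s+\xi)$, where $\|\xi(t)\|\le3/2$. Thus
$$\|\bar r^\circ(t)\|\le2\gamma NM/s+3\gamma N\le\theta_0 .$$
For $t\ge n$ we have $(Hv)(t)=((H-NP)v)(t)$, so $\|\bar r^\circ(t)\|\le NM+3\gamma N\le\theta$.

*Property (P2).* Suppose no alarm occurs up to time $T+d$. On this interval, the integer signal $w:=\bar r-\bar r^\circ$ satisfies $\|w(t)\|\le2\theta(t)\le 2\theta_0$ and $w\equiv H_Sa_S\pmod q$. We prove by induction on $t\le T$ that
$$(H_Sa_S)(t)=w(t),\qquad\|a(t)\|\le\beta:=20\gamma^2M/s. \tag{10}$$

Assume (10) at all earlier times. By (9),
$$a_S(t)\equiv(W_Sw)(t+d)-(Z_Sa_S)(t-1)\pmod q .$$
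Since $a(t)\in\mathbb Z_q^p$, it follows that
$$\|a(t)\|\le\omega(2\theta_0+\beta)\le\beta':=30\,\omega\gamma^2MN/s .$$
The two sides of the equality in (10) then differ by at most $2\gamma N\beta'+2\theta_0\le q_0<q$. They are congruent, so they are equal.

Consequently, at all times up to $t$,
$$a_S=\frac1NK_Sw+K_S\Big(P_S-\frac1NH_S\Big)a_S. \tag{11}$$
The operator multiplying $a_S$ on the right has norm at most $\gamma s\le1/2$. Taking maxima over time gives $\|a(t)\|\le4\gamma\theta_0/N=\beta$, which completes the induction.

If $T\ge t_0$, the first term of (11) at time $T$ uses only samples with $\|w\|\le2\theta$. Therefore
$$\|a(T)\|\le2\gamma\theta/N+\gamma s\beta\le28\gamma^3M=\epsilon/s .\qquad∎$$

By (1) and (8), with absolute constants,
$$n^*(d)=\Theta\Big(k+\frac{k\log(p/k)}{d+1}\Big).$$
Also, $n^*(d)=k+1$ whenever $d+1\ge\log\big(8\binom pk\big)$.

If only a reliable state estimate is wanted, prediction compensates for the delay.

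**Corollary 1.** *Under the assumptions of Theorem 2, there are a detector with $k+1$ channels satisfying (P1), an integer polynomial matrix $\bar G$, and a time $t_1$ with the following property. If $t\ge t_1$ and no alarm has occurred up to time $t$, then*
$$\big\|x(t)-s^2\big((\bar G\bar v)(t)\bmod q\big)\big\|\le\epsilon .$$

*Proof.* Choose $d$ so that the upper bound in (8) is $k+1$. Reconstructing $x(t-d)$ and propagating it with the known input gives $x(t)=(Gv)(t)$ for $t\ge n+d$. Here $\deg G<n+d$, and the sensor columns of $G$ are divisible by $D^d$.

Apply Theorem 2 with accuracy $\epsilon'$, and put $\bar G=\lceil G/s\rfloor$ and $t_1=t_0+n+d$. Every attack sample entering the estimate has a time in $[t_0,t-d]$, so (P2) bounds it by $\epsilon'/s$. Since $s\le\epsilon'$, the estimate computed without reduction has error $O(\epsilon')$, with a constant independent of $\epsilon'$. Choose $\epsilon'$ small, and then $q$ so large that reduction does not change this estimate. ∎

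The test of Jang, Lee and Kim (2025) certifies the estimate from the current residue alone, even after earlier alarms. This feature can also be kept with few channels, without changing their observer.

Their observer state $\bar z(t)$ has one block of size at most $l_{\max}\le n$ for each sensor. It tracks $\Phi x(t)$, where $\Phi$ retains full column rank when any $k$ blocks are deleted. Their state matrix is nilpotent, and each sensor drives only its own block. Hence, for $t\ge l_{\max}$,
$$\bar z(t)=z^\circ(t)+\alpha(t)\bmod q,\qquad\|\sigma z^\circ(t)-\Phi x(t)\|\le\eta. \tag{12}$$
Here $z^\circ$ is the attack-free integer state, and $\alpha$ has entries in $\mathbb Z_q$ and is supported on the attacked blocks. The number $\sigma$ is the product of their two quantization steps, and the bound $\eta>0$ tends to zero with these steps.

**Proposition 2.** *Under Assumptions 1 and 2, for sufficiently fine quantization there are a threshold $\theta$ and an integer matrix $\bar H$ with*
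$$kl_{\max}+\Big\lceil\log\Big(8\binom pk\Big)\Big\rceil$$
*rows such that the following holds for all large $q$ and all $t\ge l_{\max}$. The test $\|\bar H\bar z(t)\bmod q\|\le\theta$ passes in the absence of attacks. Whenever it passes, $\|\sigma\bar z(t)-\Phi x(t)\|\le\epsilon$.*

*Proof.* The columns of $I-\Phi\Phi^\dagger$ in any $k$ blocks are independent, because no nonzero $\Phi x$ is supported on those blocks. The same holds for $P=Q(I-\Phi\Phi^\dagger)$ when $Q$ is generic with the stated number of rows. Let $\gamma\ge1$ bound the norms of $P$ and of left inverses of these submatrices, and take $\eta\le1/(2\gamma)$.

Apply Proposition 1(a) with $d=0$ and $\kappa=kl_{\max}$ to obtain $\bar H$. Let $\omega$ bound the norms of its integer left inverses. Since $P\Phi=0$, (12) gives
$$\|\bar Hz^\circ(t)\|\le\theta:=N\eta(\|\Phi\|M+2\gamma)/\sigma .$$
If the test passes, $\bar H\alpha(t)$ is congruent to a vector $w$ with $\|w\|\le2\theta$. Hence $\|\alpha(t)\|\le2\omega\theta$, and $\bar H\alpha(t)=w$ once $q>2\theta(1+2\omega\gamma N)$. As in (11), it follows that $\sigma\|\alpha(t)\|\le4\gamma\sigma\theta/N=O(\eta)$. For large $q$ the reduction in (12) is then inactive, and the claim holds for small $\eta$. ∎

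**Remark 2.** Theorem 2 counts the disclosed signals and makes no statement about the information they carry. Its lower bounds concern linear threshold detectors satisfying (P2). They are not claimed for nonlinear tests or for the task of certifying only the estimate.

## 5. Examples

For $k=2$, we have $\rho=\lceil\log(p+1)\rceil$, the redundancy of a shortened Hamming code. Distinct nonzero $0/1$ columns are pairwise independent over every field, and no other choice exists over $\mathbb F_2$.

For $k=3$, we have $\rho=1+\lceil\log p\rceil$. Any three distinct columns $[1;b]$, with $b$ a $0/1$ vector, are independent over every field. Conversely, over $\mathbb F_2$ the set of columns is disjoint from its translate by one column, so $2p\le2^{\rho_2}$.

The table lists the resulting numbers of channels for plants with $n=l_{\max}=6$ that satisfy Assumption 2. The entries are computed from the formulas above.

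| $(p,k)$ | Existing design, $n\binom pk$ | Proposition 2 | $n^*(0)$ | $n^*(d)$ |
|---|---|---|---|---|
| $(5,2)$ | 60 | 19 | 3 | 3 for all $d$ |
| $(32,2)$ | 2976 | 24 | 6 | 3 for $d\ge11$ |
| $(64,3)$ | 249984 | 37 | 7 | 4 for $d\ge18$ |

The first row is the three-inertia system simulated by Jang, Lee and Kim (2025). If a detector for it has only two channels, then modulo two, one of the five sensor columns of $H_0$ is zero or two of them coincide. Adding about $q/2$ to those sensors passes the test at that step. By Theorem 1, another attack of size at least $q/3-1/2$ passes it forever.

## 6. Conclusion

We have determined the number of channels that a linear threshold detector over $\mathbb Z_q$ needs to detect sparse sensor attacks immediately, in the setting of Section 2. It is a parameter of linear codes over prime fields and does not depend on the plant. A delay reduces it to $k+1$, at a rate determined up to constant factors. The exact value at intermediate delays remains open, as does the extension to plants with process disturbances.
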